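# On augmented Lagrangian duality in nonconvex vector optimization outside small sets of constraint levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khanh, Nuong and Théra proved duality theorems for nonconvex vector problems whose scalarizations are stable. We show that, if the constraint cone has an interior point $e$, stability need not be assumed when the right-hand side $te$ avoids a small set of levels $t$. If the objective space is Asplund and the objective has bounded separable range, then at all but countably many levels their dual has no gap for any weight. When the dual of the ordering cone has an interior point, this property characterizes Asplund spaces.

For $m$ objectives under the quadratic growth condition, let $\alpha,\sigma\in(0,1]$ and $\gamma=m+1-2\sigma/\alpha\ge0$. At $\mathcal H^\sigma$-almost every level and for $\mathcal H^\gamma$-almost every unit weight, the gap at penalty parameter $\zeta$ is $O(\zeta^{-\alpha/(2-\alpha)})$, and an added penalty of order $\alpha$ makes positively proper minima dual maxima. For $m\ge2$ this relation between the exponents is optimal, and at levels without gap converse duality holds without convexity outside a set of unit weights of dimension at most $m-2$.

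**Keywords :** vector optimization, positively proper minima, augmented Lagrangian, calmness, Asplund space, Hausdorff measure.

**AMS subject classification :** 90C29, 90C46, 46B22, 28A78

## 1 Introduction

We are given a nonempty set $X$, real Banach spaces $Y$ and $Z$, closed convex cones $K\subset Y$ and $M\subset Z$, and mappings $F:X\to Y$, $G:X\to Z$. We fix an interior point $e$ of $M$ and study the problems

$$\min F(x)\quad\text{subject to}\quad G(x)\in te-M.\tag{$\mathcal P_t$}$$

Khanh, Nuong and Théra [16] attached to such a problem a dual built on a quadratic augmented Lagrangian. Assuming quadratic growth, they proved absence of a gap under inf-stability and a compactness condition (their Theorem 4), dual attainment under stability of degree two (Theorems 5 and 6), and converse duality under inf-stability and convexity (Theorem 7). Stability is a property of the unknown optimal value function, and the literature deals with it in three ways.

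- It can be assumed, or shown to be equivalent to duality, as Rockafellar did in [21]. For vector problems see [14], [15], and [13], where calmness of order $\alpha$ is shown to be equivalent to exact penalization. Recent work on multipliers and strong duality in this line includes [9], [12], [19].

- It can be obtained for generic right-hand sides from smoothness or semi-algebraicity of the data [3], [22].

- For one objective it can be obtained from the value function alone. Clarke [8] proved calmness for almost all right-hand sides of inequality constraints, and Burke [7] proved calmness on a dense set.

The third approach needs no smoothness, but its exceptional set depends on the weight used to scalarize $F$. A vector problem has a continuum of weights, and their exceptional sets can together cover an interval of levels.

**Example :** Let $X$ be the set of controls $x$ whose trajectory $\xi_x$ exists on $[0,1]$ and meets given terminal conditions. Let $F$ consist of $m$ costs bounded below, and impose continuous state constraints $g_i(s,\xi_x(s))\le t$, $i=1,\dots,\ell$. This is a version of the differential game in [16], with $K=\mathbb R^m_+$, $Z=C[0,1]^\ell$ and $e=(1,\dots,1)$. Theorems 1–4 below apply to it without any assumption on its value function.

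Our aim is to remove the stability hypotheses of [16] and to measure the exceptions.

1. Inf-stability and compactness can be dropped for all weights at once, at all but countably many levels, if $Y$ is Asplund and $F(X)$ is bounded and separable (Theorem 1). If $\operatorname{int}K^*\neq\emptyset$, this fails in every other Banach space (Theorem 5).

2. For $Y=\mathbb R^m$ under quadratic growth, the order $\alpha$ of calmness, the dimension $\sigma$ of the exceptional levels and the dimension $\gamma$ of the exceptional weights are governed by
$$\gamma+\frac{2\sigma}{\alpha}=m+1 .$$
This gives a rate for the dual of [16], and attainment once a penalty of order $\alpha$ is added (Theorems 2 and 3). For $m\ge 2$ the relation is optimal (Theorem 6).

3. Under quadratic growth and at levels without gap, convexity is needed for converse duality only at a small set of weights in $\operatorname{int}K^*$, if $Y$ is reflexive (Theorem 4).

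Unlike [16], we require $\operatorname{int}M\ne\emptyset$, and we assert nothing at a prescribed level. Section 4 shows that neither the condition $e\in\operatorname{int}M$ nor the added penalty can be omitted.

The use of monotonicity in $t$ is Clarke's. Passing to the parallel body of a set to produce spherical caps comes from the approximation of convex bodies [10]; see [1] for a recent comparison of volume and Hausdorff distance by this device. The small bumps in Theorem 6 follow the idea of Bronshtein's entropy bound [6]. We have not found Theorems 1–3, 5 and 6 in the published literature.

## 2 Augmented Lagrangian

Throughout, $K\neq\{0\}$ is pointed and the set of *weights*
$$K^\bullet=\{\lambda\in Y^*\mid\langle\lambda,k\rangle>0\ \ \forall k\in K\setminus\{0\}\}$$
is nonempty. It contains the interior of the dual cone $K^*$, with equality when $Y=\mathbb R^m$. The norm $|\cdot|$ of $\mathbb R^m$ is Euclidean, and $\mathcal H^s$ is Hausdorff measure. Thus an $\mathcal H^0$-null set is empty.

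Let $X_t$ be the feasible set of $(\mathcal P_t)$, let $V_t=F(X_t)$, and put $\delta_t(x)=\operatorname{dist}(G(x)-te,-M)$. We scale $e$ so that $e+z\in M$ whenever $\|z\|\le1$. Since $M$ is closed, for $h\ge0$,

$$\delta_t(x)\le h\ \Rightarrow\ x\in X_{t+h},\qquad x\in X_{t+h}\ \Rightarrow\ \delta_t(x)\le h\|e\|.\tag{1}$$

We call $t$ a *level* if $X_s\ne\emptyset$ for some $s<t$. The value $p_\lambda(t)=\inf_{v\in V_t}\langle\lambda,v\rangle$ is nonincreasing in $t$ and concave in $\lambda$. A point $y\in\operatorname{cl}V_t$ is a *positively proper minimum* (p.p. minimum) *with weight* $\lambda\in K^\bullet$ if $\langle\lambda,y\rangle=p_\lambda(t)$.

For $\zeta\ge0$ and $z\in Z$, the Lagrangian of [16] is

$$L_t(x,\lambda,\zeta,z)=\langle\lambda,F(x)\rangle+\frac\zeta2\operatorname{dist}(G(x)-te-z,-M)^2-\frac\zeta2\|z\|^2 .$$

Written with distances, it does not require $M$ to be proximinal. The triangle inequality gives

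$$L_t(x,\lambda,\zeta,z)\le\langle\lambda,F(x)\rangle+\zeta\|z\|\delta_t(x)+\frac\zeta2\delta_t(x)^2,\tag{2}$$

with equality for $z=0$. The dual value and the gap at parameter $\zeta$ are

$$d_\lambda(t)=\sup_{\zeta,z}\inf_xL_t(x,\lambda,\zeta,z),\qquad\Gamma_t(\lambda,\zeta)=p_\lambda(t)-\sup_z\inf_xL_t(x,\lambda,\zeta,z)\ge0 .$$

For $0<\alpha\le1$ and $\rho\ge0$ we also use

$$L^\alpha_t(x,\lambda,\zeta,z,\rho)=L_t(x,\lambda,\zeta,z)+\rho\,\delta_t(x)^\alpha .$$

A weight $\lambda$ satisfies the *quadratic growth condition* of [16] if, for some $c>0$,

$$\langle\lambda,F(x)\rangle\ge-c\,(1+\delta_t(x)^2)\qquad\forall x\in X.\tag{3}$$

Since $|\delta_t-\delta_0|\le|t|\,\|e\|$, only the constant depends on $t$. We write (Q) for the assumption that every weight satisfies (3). It holds if $F$ is bounded.

A weight $\lambda$ is *calm of order* $\alpha$ at $t$ if, for some $A,h_0>0$,

$$p_\lambda(t)-p_\lambda(t+h)\le Ah^\alpha\qquad(0\le h\le h_0).\tag{4}$$

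The next lemma is known in substance [7], [13], [16], [21]. We prove it in order to keep track of the constants.

**Lemma 1** *Let $t$ be a level, let $\lambda$ satisfy (3), and let $0<\alpha\le1$.*

*(i) $d_\lambda(t)=\lim_{h\downarrow0}p_\lambda(t+h)$, and $\inf_xL_t^\alpha\le d_\lambda(t)$ for all $(\zeta,z,\rho)$.*

*(ii) $\inf_xL_t^\alpha=p_\lambda(t)$ for some $(\zeta,z,\rho)$ if and only if $\lambda$ is calm of order $\alpha$ at $t$. In that case one may take $z=0$, $\rho=A$ and any $\zeta\ge\zeta_0$, and*
$$\Gamma_t(\lambda,\zeta)\le C\zeta^{-\alpha/(2-\alpha)}\qquad(\zeta\ge\zeta_0).$$
*Here $C$ and $\zeta_0$ depend only on $\alpha,A,h_0,c$ and an upper bound for $p_\lambda(t)$.*

**Proof -** By (1) and (2), for $h>0$,
$$\inf_xL^\alpha_t\le p_\lambda(t+h)+\zeta\|z\|\|e\|h+\frac\zeta2\|e\|^2h^2+\rho\|e\|^\alpha h^\alpha .$$
This gives the "only if" part of (ii), and shows that $\inf_xL_t^\alpha\le\lim_{h\downarrow0}p_\lambda(t+h)$.

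Fix $h>0$. If $\delta_t(x)>h$, then (3) yields
$$L_t(x,\lambda,\zeta,0)\ge-c+(\zeta/2-c)h^2\ge p_\lambda(t)$$
for all $\zeta$ beyond a threshold $\zeta(h)>2c$. If $\delta_t(x)\le h$, then $\langle\lambda,F(x)\rangle\ge p_\lambda(t+h)$ by (1). Hence $d_\lambda(t)\ge p_\lambda(t+h)$, and (i) follows.

Under (4), take $\zeta_0=\zeta(h_0)$. When $\delta_t(x)\le h_0$, (1) gives $\langle\lambda,F(x)\rangle\ge p_\lambda(t)-A\delta_t(x)^\alpha$. So $\inf_xL_t^\alpha(x,\lambda,\zeta,0,A)=p_\lambda(t)$ for $\zeta\ge\zeta_0$, and
$$\Gamma_t(\lambda,\zeta)\le\sup_{s\ge0}\,(As^\alpha-\zeta s^2/2)=C\zeta^{-\alpha/(2-\alpha)}.\qquad\square$$

Global stability of degree two in [16] amounts to $\inf_xL_t=p_\lambda(t)$ for some $(\zeta,z)$. It therefore implies calmness of order 1.

**Lemma 2** *Let $Y=\mathbb R^m$, assume (Q), and let $\Lambda\subset K^\bullet$ be compact. There are $\varepsilon,c>0$ such that*
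$$\langle\lambda,F(x)\rangle\ge\varepsilon|F(x)|-c\,(1+\delta_0(x)^2)\qquad\forall\lambda\in\Lambda,\ \forall x\in X.$$

**Proof -** As $K^\bullet$ is open and convex, a closed $\varepsilon$-neighbourhood of $\Lambda$ lies in the convex hull of finitely many weights. On this hull (3) holds at $t=0$ with a single constant. Apply it to $\lambda-\varepsilon F(x)/|F(x)|$ when $F(x)\ne0$. $\square$

## 3 Duality

The dual problem of [16] is the search for the (Pareto) maxima of
$$W_t=\{y\in Y\mid\exists\lambda\in K^\bullet,\ \exists(\zeta,z),\ \ \langle\lambda,y\rangle\le\inf_xL_t(x,\lambda,\zeta,z)\}.$$
We define $W_t^\alpha\supset W_t$ in the same way from $L_t^\alpha$. To cover dual values that are not attained, we call $y$ a *dual supremum with weight* $\lambda\in K^\bullet$ if
$$\langle\lambda,y\rangle=d_\lambda(t)\quad\text{and}\quad\langle\mu,y\rangle\ge d_\mu(t)\ \ \forall\mu\in K^\bullet .$$

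**Proposition 1** *Assume (Q), let $t$ be a level, and let $W$ be $W_t$ or $W_t^\alpha$.*

*(i) $W$ does not meet $\operatorname{cl}V_t+(K\setminus\{0\})$.*

*(ii) If $y$ is a dual supremum and $k\in K\setminus\{0\}$, then $y-k\in W$ and $y+k\notin W$.*

*(iii) The maxima of $W$ are the dual suprema that belong to $W$.*

**Proof -** By Lemma 1 (i), every $y\in W$ satisfies $\langle\lambda,y\rangle\le d_\lambda(t)\le p_\lambda(t)$ for some weight $\lambda$. Moreover $y\in W$ as soon as $\langle\mu,y\rangle<d_\mu(t)$ for some weight $\mu$. This gives (i) and (ii). If $y$ is a maximum, the strict inequality cannot occur, since it would persist at $y+k$ for small $k\in K\setminus\{0\}$. With (ii), this proves (iii). $\square$

We first treat the scalar problems, for all weights together. A Banach space is *Asplund* if its separable closed subspaces have separable duals; reflexive spaces and $c_0$ are examples.

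**Theorem 1** *Suppose that either*

*(a) $Y$ is Asplund and $F(X)$ is bounded and separable, or*

*(b) $Y=\mathbb R^m$ and (Q) holds.*

*Then, at all but countably many levels $t$, one has $d_\lambda(t)=p_\lambda(t)$ for every $\lambda\in K^\bullet$.*

**Proof -** Let $Y_0$ be the closed span of $F(X)$ in case (a), and $Y_0=Y$ in case (b). Choose weights $\lambda_j$ whose restrictions to $Y_0$ are norm dense among the restrictions of all weights. Outside a countable set of levels, all the monotone functions $p_{\lambda_j}$ are continuous. There $d_{\lambda_j}(t)=p_{\lambda_j}(t)$ for all $j$, by Lemma 1 (i).

In case (a), $p_\lambda(s)$ is Lipschitz in $\lambda|_{Y_0}$, uniformly in $s$, and hence so is $d_\lambda(t)$. In case (b), $p_\lambda(t)$ and $d_\lambda(t)$ are finite and concave on the open set $K^\bullet$, hence continuous. In both cases the equality extends to all weights. $\square$

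The central result is the following quantitative statement.

**Theorem 2** *Let $Y=\mathbb R^m$ and assume (Q). Let $\alpha,\sigma\in(0,1]$ and suppose that*
$$\gamma:=m+1-2\sigma/\alpha\ge0 .$$
*Then, for $\mathcal H^\sigma$-almost every level $t$, the unit weights that are not calm of order $\alpha$ at $t$ form an $\mathcal H^\gamma$-null set. If $\gamma=0$, then at $\mathcal H^\sigma$-almost every level the constants in (4) can be chosen uniformly on each compact set of unit weights.*

**Proof -** By countable exhaustion, it suffices to consider a compact interval $[a,b]$ of levels and a compact set $\Lambda$ of unit weights. Put $C_s=\operatorname{cl}V_s$, and let $B$ be the closed unit ball. By Lemma 2 and (1), there is $R$ such that, for $s\in[a,b+1]$, every $\lambda\in\Lambda$ attains its minimum over $C_s$ at a point of $RB$.

*Step 1: caps.* Fix an integer $j\ge1$. Call $(t,\lambda,r)\in[a,b]\times\Lambda\times(0,1]$ *bad* if
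$$p_\lambda(t)-p_\lambda(t+h)>r^2,\qquad\text{where } h=r^{2/\alpha}/j .$$
For each bad triple choose a minimizer $y\in RB$ of $\lambda$ over $C_{t+h}$, and put
$$Q=y-\{w\in B\mid\langle\lambda,w\rangle>1-r^2\}\subset(R+1)B .$$
Up to a null set, this cap contains a cone of height $r^2$ and base radius $r$. So $\operatorname{vol}Q\ge c_mr^{m+1}$, with $c_m>0$. On $Q$ we have $\langle\lambda,\cdot\rangle<p_\lambda(t)-1$, and therefore

$$Q\subset(C_{t+h}+B)\setminus(C_t+B).\tag{5}$$

*Step 2: caps that meet.* Suppose that the caps of two bad triples $(t,\lambda,r)$ and $(t',\lambda',r')$ meet. We claim that

$$|t-t'|<\max\{h,h'\},\qquad|\lambda-\lambda'|\le\sqrt2\,(r+r').\tag{6}$$

The sets $C_s+B$ increase with $s$, so the first inequality follows from (5). For the second, assume $t+h\le t'+h'$, and write a common point as $y-w=y'-w'$. Since $y\in C_{t'+h'}$, we have $\langle\lambda',y\rangle\ge\langle\lambda',y'\rangle$. Hence
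$$\langle\lambda',w\rangle\ge\langle\lambda',w'\rangle>1-r'^2 .$$
As $|w|\le1$, this gives $|w-\lambda'|^2\le2r'^2$. Likewise $|w-\lambda|^2\le2r^2$, and (6) follows.

*Step 3: covering.* For $l=0,1,\dots$ in turn, select a maximal family of bad triples with $2^{-l-1}<r\le2^{-l}$ whose caps are disjoint from one another and from those already selected. Each family is finite, by the volume bound. The selected triples $(t_i,\lambda_i,r_i)$ satisfy

$$\sum_ir_i^{m+1}\le c_m^{-1}\operatorname{vol}\big((R+1)B\big).\tag{7}$$

The cap of any bad triple $(t,\lambda,r)$ meets a selected cap with $r\le2r_i$. By (6), we then have $|\lambda-\lambda_i|\le5r_i$, and $t$ lies in the interval $I_i$ with centre $t_i$ and half-length $(2r_i)^{2/\alpha}/j$.

Let $S_j(t)$ be the set of $\lambda\in\Lambda$ such that $(t,\lambda,r)$ is bad for some $r$. We have shown that $S_j(t)$ is covered by the balls $\lambda_i+5r_iB$ with $t\in I_i$. The size of this cover is measured by the Borel function
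$$\Phi_j(t)=\sum_ir_i^\gamma\,\mathbf 1_{I_i}(t).$$

*Step 4: exceptional levels.* Let $N=\{t\in[a,b]\mid\liminf_j\Phi_j(t)>0\}$, and suppose that $\mathcal H^\sigma(N)>0$. Frostman's lemma [18, Theorem 8.8] gives a nonzero measure $\nu$ carried by the Borel set $N$, with $\nu(I)\le|I|^\sigma$ for every interval $I$. Since $\gamma+2\sigma/\alpha=m+1$, (7) yields
$$\int\Phi_j\,d\nu\le\sum_ir_i^\gamma|I_i|^\sigma\le C'j^{-\sigma},$$
with $C'$ independent of $j$. This contradicts Fatou's lemma. So $\mathcal H^\sigma(N)=0$.

Let $t\in[a,b]\setminus N$. If $\lambda\in\Lambda\setminus S_j(t)$, then
$$p_\lambda(t)-p_\lambda(t+h)\le(jh)^\alpha\qquad(0\le h\le1/j).$$
The weights of $\Lambda$ that are not calm therefore lie in $\bigcap_jS_j(t)$. For $\gamma>0$ this set is $\mathcal H^\gamma$-null, because $\liminf_j\Phi_j(t)=0$. For $\gamma=0$, $\Phi_j(t)$ counts the balls of the cover. Then some $S_j(t)$ is empty, which gives the uniform statement. $\square$

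We now pass to the vector problems.

**Theorem 3** *(i) Under (a) or (b) of Theorem 1, at all but countably many levels, every p.p. minimum of $(\mathcal P_t)$ is a dual supremum.*

*(ii) Under the assumptions of Theorem 2, for $\mathcal H^\sigma$-almost every level $t$, the following hold for $\mathcal H^\gamma$-almost every unit weight $\lambda$:*

- *$\Gamma_t(\lambda,\zeta)=O(\zeta^{-\alpha/(2-\alpha)})$ as $\zeta\to\infty$;*
- *every p.p. minimum $y$ with weight $\lambda$ is a maximum of $W_t^\alpha$;*
- *there are $\bar\zeta,\bar\rho$ such that, whenever such a $y$ equals $F(\bar x)$ with $\bar x\in X_t$,*
$$L_t^\alpha(\bar x,\lambda,\zeta,z,\rho)\le L_t^\alpha(\bar x,\lambda,\bar\zeta,0,\bar\rho)\le L_t^\alpha(x,\lambda,\bar\zeta,0,\bar\rho)\qquad\forall x,\zeta,z,\rho .$$

*If $\gamma=0$, this holds for every unit weight, and $\bar\zeta$, $\bar\rho$ and the $O$-estimate are uniform on compact sets of unit weights.*

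**Proof -** (i) A point $y\in\operatorname{cl}V_t$ satisfies $\langle\mu,y\rangle\ge p_\mu(t)$ for all $\mu$, with equality at its weight. Apply Theorem 1.

(ii) For a calm weight, Lemma 1 (ii) gives the rate, together with $\bar\zeta,\bar\rho$ such that
$$\inf_xL_t^\alpha(x,\lambda,\bar\zeta,0,\bar\rho)=p_\lambda(t)=\langle\lambda,y\rangle .$$
Thus $y\in W^\alpha_t$, and $y$ is a maximum by Proposition 1 (i). The saddle point inequalities follow from this equality and (2), since $\delta_t(\bar x)=0$. Theorem 2 supplies the calm weights, and with Lemma 2 it gives the uniformity. $\square$

**Corollary 1** *Let $Y=\mathbb R^m$ and assume (Q).*

*(i) At almost every level, $\Gamma_t(\lambda,\zeta)=O(\zeta^{-1/m})$ uniformly on compact sets of unit weights.*

*(ii) If $0<\alpha\le2/(m+1)$, then outside an $\mathcal H^{\alpha(m+1)/2}$-null set of levels, all p.p. minima are maxima of $W_t^\alpha$.*

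**Proof -** Take $\gamma=0$ in Theorem 3, with $\sigma=1$ in (i) and $\sigma=\alpha(m+1)/2$ in (ii). $\square$

**Remark :** For an arbitrary closed convex cone $M$, these results apply to the relaxed constraint $\operatorname{dist}(G(x),-M)\le t$, which is a scalar inequality. The level is then a feasibility tolerance.

For converse duality we use the classical link between differentiability and convergence of minimizing sequences. A related statement for weighted sums is in [17].

**Theorem 4** *Assume (Q), and let $t$ be a level with $d_\mu(t)=p_\mu(t)$ for all weights $\mu$. Let $E$ be the set of points of $\operatorname{int}K^*$ where $\mu\mapsto p_\mu(t)$ is not Fréchet differentiable. Then every dual supremum with a weight in $\operatorname{int}K^*\setminus E$ is a p.p. minimum. In particular this applies to maxima of $W_t$ and $W^\alpha_t$ with such a weight.*

*If $Y$ is reflexive, $E$ is meagre. If $Y=\mathbb R^m$ with $m\ge2$, the unit vectors of $E$ form a set of Hausdorff dimension at most $m-2$.*

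**Proof -** Let $y$ be such a supremum, with weight $\lambda$. It is a supergradient of $\mu\mapsto p_\mu(t)$ at $\lambda$, hence the derivative. Take $v_n\in V_t$ with $\varepsilon_n=\langle\lambda,v_n\rangle-p_\lambda(t)\to0$. Uniformly for $\|\xi\|=s$ small,
$$\langle\xi,v_n-y\rangle\ge p_{\lambda+\xi}(t)-p_\lambda(t)-\langle\xi,y\rangle-\varepsilon_n\ge-o(s)-\varepsilon_n .$$
So $s\|v_n-y\|\le o(s)+\varepsilon_n$, and $v_n\to y$. Hence $y\in\operatorname{cl}V_t$ and $\langle\lambda,y\rangle=p_\lambda(t)$.

On $\operatorname{int}K^*$ the function is finite, concave and upper semicontinuous, hence continuous. On a reflexive space such a function is Fréchet differentiable outside a meagre set [20]. On an open subset of $\mathbb R^{m-1}$ it is differentiable outside a set of dimension at most $m-2$ [2]. By homogeneity, this last fact applies to a hyperplane section of $K^\bullet$. $\square$

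## 4 Examples

We first show that the Asplund property is the right hypothesis in Theorem 1 (a).

**Theorem 5** *Suppose that $Y$ is not Asplund and that $\operatorname{int}K^*\ne\emptyset$. There is a problem with $Z=\mathbb R$, $M=\mathbb R_+$, $e=1$ and $F(X)$ bounded and countable, such that at every level $t\in(0,1)$ some weight satisfies $d_\lambda(t)<p_\lambda(t)$.*

**Proof -** Fix $\lambda_0\in\operatorname{int}K^*$. Its kernel contains a separable closed subspace $Y_0$ with nonseparable dual. Let $X$ be the set of dyadic intervals $I=[a,b)\subset[0,1)$.

By Stegall's theorem [23, Theorem 1], there are vectors $y_I\in Y_0$ with $\|y_I\|\le2$, and unit functionals $\mu_t\in Y_0^*$ for $t\in[0,1)$, such that
$$|\langle\mu_t,y_I\rangle-\mathbf 1_I(t)|<1/4 .$$
Here $t$ is identified, through its binary digits, with a point of the Cantor set in that theorem. Extend $\mu_t$ to $Y$ with norm one, and put $F(I)=-y_I$ and $G(I)=b$.

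For small $\varepsilon>0$, $\lambda=\lambda_0+\varepsilon\mu_t$ is a weight. No interval with $b\le t$ contains $t$, so $p_\lambda(t)\ge-\varepsilon/4$. Arbitrarily short intervals contain $t$, so $p_\lambda(t+h)\le-3\varepsilon/4$ for all $h>0$. Apply Lemma 1 (i). $\square$

The next theorem shows that the relation in Theorems 2 and 3 is optimal, even with the best shift $z$.

**Theorem 6** *Let $m\ge2$. There is a problem with $Y=\mathbb R^m$, $K=\mathbb R^m_+$, $Z=\mathbb R$, $M=\mathbb R_+$, $e=1$, $X\subset\mathbb R^{m+1}$ compact and $F,G$ linear, having the following property. Let*
$$\alpha,\sigma\in(0,1],\qquad0\le\gamma<m-1,\qquad\gamma+2\sigma/\alpha<m+1 .$$
*Then there is $T\subset(0,1)$ with $\mathcal H^\sigma(T)>0$, of full measure if $\sigma=1$, such that for each $t\in T$ the unit weights satisfying*

$$\limsup_{\zeta\to\infty}\zeta^{\alpha/(2-\alpha)}\,\Gamma_t(\lambda,\zeta)=+\infty\tag{8}$$

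*form a set of Hausdorff dimension greater than $\gamma$.*

By Lemma 1 (ii), these weights are not calm of order $\alpha$, and stability of degree two fails for them.

**Proof -** We use the following fact about Cantor sets.

(C) Let $E_i$ be the union of the translates, by multiples of $\Delta_i$, of a closed interval of length $l_i\le\Delta_i/2$. Suppose that $\Delta_i\to0$, $\log l_{i-1}/\log\Delta_i\to0$ and $\log\Delta_i/\log l_i\to\kappa>0$. Then $(0,1)\cap\bigcap_{i\ge i_0}E_i$ has dimension at least $\kappa$ for large $i_0$.

Indeed, for large $i$ each interval of $E_{i-1}$ contains at least $n_i=\lfloor l_{i-1}/(2\Delta_i)\rfloor\ge 2$ intervals of $E_i$, with gaps at least $\Delta_i/2$. By [11, Example 4.6], the dimension is at least
$$\liminf_i\frac{\log(n_{i_0+1}\cdots n_{i-1})}{-\log(n_i\Delta_i/2)}\ge\kappa .$$

*Step 1: a monotone family of functions.* Put $n=m-1$. Let $(\theta_k)$ be a sequence of rationals in $(0,1)$ in which each such rational occurs infinitely often. Set $H_0=1$. Choose inductively negative integer powers $r_k$ of 2 such that $N_k=r_k^{-\theta_k}$ is an integer power of 2 and

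$$N_kr_k\le(H_{k-1}/8)^k,\qquad\text{where } H_k=r_k^2N_k^{-n}.\tag{9}$$

Let $\psi\ge0$ be smooth, supported in $[-\frac34,\frac34]^n$, with $\sum_{i\in\mathbb Z^n}\psi(w-i)=1$. Then $\psi=1$ on $[-\frac14,\frac14]^n$. List the classes of $\mathbb Z^n$ modulo $N_k\mathbb Z^n$ as $J_{k,1},J_{k,2},\dots$, repeating them with period $N_k^n$. For $w\in\mathbb R^n$ and $s\in[0,2]$ define
$$f(w,s)=\sum_{k\ge1}f_k(w,s),\qquad f_k(w,s)=a_k\sum_{1\le j\le s/H_k}\ \sum_{i\in J_{k,j}}\psi(w/r_k-i),$$
where $a_k=\varepsilon2^{-k}r_k^2$. A full period of indices $j$ contributes the constant $a_k$. Hence, for $s\le s'$,

$$0\le f_k(w,s')-f_k(w,s)\le\varepsilon2^{-k}(s'-s+r_k^2).\tag{10}$$

For the same reason, $f_k(\cdot,s)$ is a constant plus $a_k$ times a sum of distinct translates $\psi(\cdot/r_k-i)$. Its first two derivatives are thus bounded by $C_n\varepsilon2^{-k}$. We fix $\varepsilon$ so small that
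$$\pi(w,s)=-\tfrac12|w|^2-f(w,s)$$
is concave in $w$. This function is $C^2$ in $w$. It is nonincreasing and right-continuous in $s$, hence lower semicontinuous in $s$.

*Step 2: the problem.* Choose $R$ so that $[-R,R]^m$ contains all the points
$$y(w,s)=\big(\nabla_w\pi(w,s),\ \pi(w,s)-\langle w,\nabla_w\pi(w,s)\rangle\big),\qquad w\in[0,1]^n,\ s\in[0,2].$$
Let $F(y,s)=y$ and $G(y,s)=s$ on the compact set
$$X=\{(y,s)\in[-R,R]^m\times[0,2]\mid\langle(w,1),y\rangle\ge\pi(w,s)\ \ \forall w\in[0,1]^n\}.$$
By concavity, $(y(w,s),s)\in X$. So for $\lambda=(w,1)$ with $w\in(0,1)^n$ we have $p_\lambda(t)=\pi(w,t)$.

If $t\pm h\in[0,2]$, evaluate $L_t$ at the two points $(y(w,t\pm h),t\pm h)$. The values are at most $\pi(w,t\pm h)+\frac\zeta2(h^2\mp2hz)$. Averaging eliminates $z$ and gives

$$\Gamma_t(\lambda,\zeta)\ge\tfrac12\big[f(w,t+h)-f(w,t)\big]-\tfrac12\big[f(w,t)-f(w,t-h)\big]-\tfrac\zeta2h^2 .\tag{11}$$

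*Step 3: levels and weights.* If $\sigma<1$ we may increase it slightly, so it suffices to find $T$ of dimension at least $\sigma$. Choose a rational $\theta\in(0,1)$ with
$$n(1-\theta)>\gamma,\qquad2+n\theta>2\sigma/\alpha .$$
Put $h_k=\frac12H_k^{1/\sigma}$. Let $T$ be the set of $t\in(0,1)$ such that, for infinitely many $k$ with $\theta_k=\theta$,

$$jH_k-h_k\le t<jH_k\quad\text{for some integer }j.\tag{12}$$

If $\sigma=1$, (12) prescribes one binary digit of $t$, so $T$ has full measure. If $\sigma<1$, then (9) and (C), applied to the intervals $[jH_k-h_k,\,jH_k-h_k/2]$, give $\dim T\ge\sigma$.

Fix $t\in T$, and from now on consider only large indices $k$ with $\theta_k=\theta$ that satisfy (12). With $j$ as in (12), let
$$A_k=\bigcup_{i\in J_{k,j}}r_k\big(i+[-\tfrac14,\tfrac14]^n\big).$$
This is a product of $n$ periodic unions of intervals, with period $r_k^{1-\theta}$ and length $r_k/2$. The dimension of a product is at least the sum of the dimensions [11, Chapter 7]. So (C) shows that $S=(0,1)^n\cap\bigcap_kA_k$ has dimension at least $n(1-\theta)>\gamma$.

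*Step 4: the gap.* Let $w\in S$ and $\lambda=(w,1)$. By (12), $f(w,t+h_k)-f(w,t)\ge a_k$.

The interval $(t-h_k,t]$ contains no multiple of $H_k$, hence no multiple of $H_l$ for $l\le k$. For $l>k$ we have $r_l^2\le h_k$ by (9). So (10) gives
$$f(w,t)-f(w,t-h_k)\le2\varepsilon2^{-k}h_k\le a_kN_k^{-n}\le a_k/2 .$$
With $\zeta_k=a_k/(4h_k^2)$, (11) now yields $\Gamma_t(\lambda,\zeta_k)\ge a_k/8$. Therefore
$$\zeta_k^{\alpha/(2-\alpha)}\,\Gamma_t(\lambda,\zeta_k)\ge\tfrac1{32}\,(a_kh_k^{-\alpha})^{2/(2-\alpha)} .$$
Finally,
$$a_kh_k^{-\alpha}\ge\varepsilon2^{-k}r_k^{\,2-\alpha(2+n\theta)/\sigma}\to\infty,$$
because the exponent is negative and $r_k\le8^{-k(k-1)}$ by (9). In particular $\zeta_k\to\infty$, and (8) holds. Property (8) is unchanged by scaling $\lambda$, and $w\mapsto(w,1)/|(w,1)|$ is bi-Lipschitz on the unit cube. $\square$

**Example (The interior point is needed) :** Let $e\in M\setminus\operatorname{int}M$. By Baire's theorem there is $z_0\notin\mathbb Re-M$. Take $X=\mathbb R\times[0,1]$ and $G(s,\eta)=se+\eta z_0$. For some $k\in K\setminus\{0\}$, put $F(s,0)=0$ and $F(s,\eta)=-k$ if $\eta>0$. Points with $\eta>0$ are never feasible, but $\delta_t(t,\eta)\to0$ as $\eta\to0$. By (2), there is a gap for every $t$ and every weight.

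**Example (The added penalty is needed) :** Attainment for $L_t$ can fail at every right-hand side, even for one Lipschitz objective on a renormed Hilbert space. Let $Z$ be the Hilbert sum of $\mathbb R$ and countably many copies of $\ell_2$. Write $x=(x_0,x_1,\dots)$ and $x'=(x_k)_{k\ge1}$, and denote Hilbert norms by $|\cdot|$. Give $Z$ the equivalent norm $\|\cdot\|$ with unit ball
$$\Big\{x\ \Big|\ x_0^2+\sum_{k\ge1}(|x_k|-2^{-k})_+^2\le1\Big\}.$$

For $v\in\ell_2$ put $q(v)=\inf_{i\ge1}\{1/i+(1-|v(i)|)_+\}$. This function is 1-Lipschitz and $0<q\le1$. If $(b_i)$ is the canonical basis and $s\ge1$, then $q(v+sb_i)\to0$ as $i\to\infty$. Let $X=Z$, $Y=\mathbb R$, $K=\mathbb R_+$, and
$$F(x)=-x_0+\sum_{k\ge1}8^{-k}q(4^kx_k),\qquad M=\{x\mid x_0\ge|x'|\},\qquad G(x)=x-u,$$
where $u\in Z$ is arbitrary. Then $F$ is Lipschitz and nonincreasing along $M$. So $p_1(0)=F(u)$, and Lemma 1 (ii) gives attainment for $L_0^1$.

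We claim that *whenever $x\ne w$, there is $\tilde x$ with $\|\tilde x-w\|\le\|x-w\|$ and $F(\tilde x)<F(x)$.* Put $r=\|x-w\|$ and choose $k\ge1$ with $r\ge2^{-k}$. Let $s=\max\{|x_k-w_k|,\,r2^{-k}\}$, and replace $x_k$ by $w_k+sb_i$. The distance to $w$ does not increase, by the form of the unit ball. Since $4^ks\ge1$, the $k$-th term of $F$ tends to $0$ as $i\to\infty$. That term was positive at $x$, so the claim follows.

If $\inf_xL_0(x,1,\zeta,z)=F(u)$, then $u$ minimizes $F+\frac\zeta2\|\cdot-w\|^2$, where $w=u+z$. The claim forces $u=w$. But then a small increase of $u_0$ lowers the value, a contradiction. Thus stability of degree two fails for every $u$.

The claim also shows that no point outside the closed set $\{F\le0\}$ has a nearest point in it: otherwise an interior point of the set would also be nearest. Whether a reflexive space can contain such a set is asked in [4]. The use of weakly null sequences on a sphere to destroy nearest points goes back to Konjagin; see [5].

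## References

[1] Aitokhuehi A., Braiman B., Cutler D., Darvas T., Deaton R., Gupta P., Horsley J., Pidaparthy V. and Tang J. (2024) The Hausdorff distance and metrics on toric singularity types, arXiv:2411.11246.

[2] Anderson R.D. and Klee V.L. (1952) Convex functions and upper semi-continuous collections, Duke Math. J., **19**, 349–357.

[3] Bolte J., Hochart A. and Pauwels E. (2018) Qualification conditions in semialgebraic programming, SIAM J. Optim., **28**, 1867–1891.

[4] Borwein J.M. (2007) Proximality and Chebyshev sets, Optim. Lett., **1**, 21–32.

[5] Borwein J.M. and Fitzpatrick S. (1989) Existence of nearest points in Banach spaces, Canad. J. Math., **41**, 702–720.

[6] Bronshtein E.M. (1976) $\varepsilon$-entropy of convex sets and functions, Siberian Math. J., **17**, 393–398.

[7] Burke J.V. (1991) Calmness and exact penalization, SIAM J. Control Optim., **29**, 493–497.

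[8] Clarke F.H. (1976) A new approach to Lagrange multipliers, Math. Oper. Res., **1**, 165–174.

[9] Dolgopolik M.V. (2024) Convergence analysis of primal-dual augmented Lagrangian methods and duality theory, arXiv:2409.13974.

[10] Dudley R.M. (1974) Metric entropy of some classes of sets with differentiable boundaries, J. Approx. Theory, **10**, 227–236.

[11] Falconer K. (2003) *Fractal geometry*, 2nd ed., Wiley, Chichester.

[12] García-Castaño F. and Melguizo-Padial M.Á. (2026) Process-based Lagrange multipliers for nonconvex set-valued optimization, arXiv:2602.06186.

[13] Huang X.X., Teo K.L. and Yang X.Q. (2006) Calmness and exact penalization in vector optimization with cone constraints, Comput. Optim. Appl., **35**, 47–67.

[14] Huang X.X. and Yang X.Q. (2001) Duality and exact penalization for vector optimization via augmented Lagrangian, J. Optim. Theory Appl., **111**, 615–640.

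[15] Huy N.Q. and Kim D.S. (2012) Duality in vector optimization via augmented Lagrangian, J. Math. Anal. Appl., **386**, 473–486.

[16] Khanh P.Q., Nuong T.H. and Théra M. (1998) On duality in nonconvex vector optimization in Banach spaces using augmented Lagrangians, Rapport de recherche 1998-02, LACO, Université de Limoges.

[17] Klemenc J. and Scagliotti A. (2026) Trade-off invariance for weighted scalarizations in multi-objective optimization, arXiv:2606.24493.

[18] Mattila P. (1995) *Geometry of sets and measures in Euclidean spaces*, Cambridge University Press, Cambridge.

[19] Peng J.-W., Kasimbeyli R., Flores-Bazán F. and Yao J.-C. (2026) Strong duality in nonconvex constrained programming via image space analysis and nonlinear cone separation, arXiv:2612.34844.

[20] Phelps R.R. (1993) *Convex functions, monotone operators and differentiability*, 2nd ed., Lec. Notes Math. 1364, Springer, Berlin.

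[21] Rockafellar R.T. (1974) Augmented Lagrange multiplier functions and duality in nonconvex programming, SIAM J. Control, **12**, 268–285.

[22] Spingarn J.E. and Rockafellar R.T. (1979) The generic nature of optimality conditions in nonlinear programming, Math. Oper. Res., **4**, 425–430.

[23] Stegall C. (1975) The Radon–Nikodym property in conjugate Banach spaces, Trans. Amer. Math. Soc., **206**, 213–223.
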